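# Exploration at Almost the Cost of SGD: Online Learning to Rank with Linear Rankers and Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ranking algorithms with polylogarithmic regret keep either a covariance matrix or the click history. Jia and Wang (2022b) removed the matrix by retraining an ensemble on freshly perturbed history in every round, and asked whether online gradient updates could replace the retraining.

We show that they can, at almost linear cost, for rankers that are linear in $p$ fixed features with a known link function. Suppose that scores within a query are separated by a known constant gap, that queries have at most $V$ documents, and that $d\le p$ is a known bound on the effective dimension. For every fixed $\varepsilon>0$, our one-pass algorithm stores $d^{\varepsilon}\operatorname{polylog}(VT)$ parameter vectors and mis-orders $V^2(d\log VT)^{O(1/\varepsilon)}$ pairs in expectation over $T$ rounds. Polylogarithmically many vectors suffice if the regret may be quasi-polynomial in $d\log VT$. Queries may be chosen by an adversary who sees all earlier lists and clicks, but not the algorithm's random draws. The polynomials have high degree, so the result establishes what is possible and is not a practical recipe.

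**Keywords:** online learning to rank; randomized exploration; adaptive adversaries; regret analysis

## 1 Introduction

An online learning to rank (OL2R) system learns only about the documents that it shows. It therefore has to recognize which of its predicted rank orders are unreliable. PairRank (Jia et al., 2021) and olRankNet (Jia and Wang, 2022a) do this with a $p\times p$ covariance matrix. For a large ranker, that costs far more than scoring documents or taking a gradient step.

P²NeurRank (Jia and Wang, 2022b) replaces the matrix with an ensemble trained on perturbed clicks, and trusts an order when all members agree. The cost moves to the history, on which every member is retrained with new noise in every round. Its authors name online stochastic gradient descent (SGD) as the next step. The underlying question is whether reliable exploration is inherently more expensive than ordinary training.

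The difficulty is that an incrementally trained ensemble keeps its randomness. Each displayed list reveals some of it, and later queries can be steered to pairs on which the members agree by accident. Existing analyses of persistent ensembles use at least $p$ members, which is as much storage as the matrix.

We show that almost none of this cost is needed. Our algorithm, NestRank, has an integer parameter $L$. Let $\Delta$ be the score gap, $\kappa$ the condition number of the link, and $X$ a quantity of order $d\kappa\log(VT)/\Delta$. For rankers linear in fixed features, and against adaptive queries, NestRank

- stores $O\big(\log^2(VT)+L\log(VT)X^{O(1/L)}\big)$ vectors, each trained by at most one gradient step per round;
- has expected regret at most $V^2X^{O(L)}$.

It needs feedback only on the top two documents, and it assumes no diversity of the queries. To our knowledge, no published algorithm attains regret polylogarithmic in $T$ for arbitrary contexts with subquadratic time and memory, in ranking or in linear contextual bandits with a gap.

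The main idea is to protect one direction only. The ensemble need not measure uncertainty correctly everywhere. It must do so along the current estimation error, which is a single vector, although an unknown one. An adversary learns about the ensemble along this vector only by spending from a bounded budget. A second ensemble measures the spending and replaces the first before too much is revealed. A third protects the second, and so on. The protection multiplies across levels, while the storage only adds.

Our regret is a much larger polynomial than that of covariance-based methods. We do not obtain minimax gap-free rates, and we cover neural rankers only through their linearization at initialization.

## 2 Related Work

**Exploration without the full covariance matrix.** Matrix sketches reduce the cost of linear bandits when the data have nearly low rank (Kuzborskij et al., 2019). Wen et al. (2026) point out that a fixed sketch size risks linear regret, and they let the sketch grow, in the worst case to full size. Other inexpensive methods assume stochastic, well-conditioned contexts (Bento et al., 2013; Ding et al., 2021). SquareCB with gradient descent (Foster and Rakhlin, 2020) handles arbitrary contexts in linear memory, but its regret bound is polynomial in $T$. Our guarantee has the form of "knows what it knows" regression (Strehl and Littman, 2007), whose standard solution also uses the matrix.

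**Randomized exploration with ensembles.** Ensemble sampling (Lu and Van Roy, 2017) attains $\tilde O(p^{3/2}\sqrt T)$ regret with $\tilde\Theta(p)$ members and the Gram matrix (Janz et al., 2026; Hwang and Oh, 2026). Janz et al. also show that this algorithm can have linear regret with $p/2$ members. The closest work in aim is that of Ash et al. (2022). They approximate confidence widths with $O(\log T)$ re-randomized least-squares regressors, note that this gives no proven improvement over quadratic cost, and leave the incremental case open. Our ensemble members are random vectors trained towards zero, the linear form of random network distillation (Burda et al., 2019).

**Robustness to adaptive inputs.** Adaptive queries can break linear sketches (Hardt and Woodruff, 2013). The general defenses use one copy per change of output (Ben-Eliezer et al., 2020), or the square root of that number (Hassidim et al., 2020). Here that number can exceed $d$. Hierarchies of refreshed randomness appear in other streaming problems (Woodruff and Zhou, 2021; Chakrabarti and Stoeckl, 2024).

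Three of our tools adapt known ideas. Lemma 1 rests on the classical worst-case analysis of the least-mean-squares rule (Cesa-Bianchi et al., 1996). Lemma 2(b) follows the logic of the sparse vector technique (Dwork and Roth, 2014). The statistic in Lemma 4 is a random projection of the decorrelated estimator of Deshpande et al. (2018).

## 3 Method

### 3.1 Problem Formulation

In round $t\le T$ the ranker receives between $2$ and $V$ documents with features $x_i^t\in\mathbb R^p$, where $\|x_i^t-x_j^t\|\le1$. Their true scores are $\theta^{*\top}x_i^t$ for an unknown $\theta^*$ with $\|\theta^*\|\le1$. The ranker shows a list. If document $i$ is first and $j$ is second, it observes $y_t\in[0,1]$ with conditional mean
$$\mu\big(\theta^{*\top}(x_i^t-x_j^t)\big).$$
The link $\mu:[-1,1]\to[0,1]$ is known and satisfies $1/\kappa\le\mu'\le\kappa$ and $|\mu''|\le\kappa$. The logistic link has $\kappa=6$, and other norm bounds can be absorbed into $\mu$. This is the pairwise model of Jia and Wang (2022b), restricted to the top pair. Unlike them, we do not assume that the whole list is ever examined.

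The environment knows $\theta^*$ and the algorithm. It may choose each query, and the distribution of the noise, from all earlier queries, lists and feedback. It does not see the algorithm's random draws.

The regret $R_T$ is the expected total number of mis-ordered pairs. The queries have *gap* $\Delta\in(0,1]$ if any two scores within a query differ by at least $\Delta$. We measure cost in stored real numbers and arithmetic operations.

We assume that a fixed matrix $\Sigma$ always satisfies $\sum_t x_tx_t^\top\preceq\Sigma$, where $x_t$ is the feature difference of the top pair. The algorithm knows only a number $d\ge1$ with
$$\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le d .$$
The choice $\Sigma=TI$, $d=p$ is always valid.

A smaller $d$ matters for wide networks. On a fixed finite pool of documents with a nonsingular tangent kernel matrix, relevance is, with high probability, exactly linear in the initial gradients of a sufficiently wide network (Zhou et al., 2020, Lemma 5.1). After rescaling, those gradients can serve as our features.

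### 3.2 Exploration in P²NeurRank

P²NeurRank redraws all perturbations in each round, so nothing that the environment has seen predicts them. A one-pass algorithm cannot do this. A newly drawn ranker has seen no data, and it becomes useful only after familiar pairs have been explored again.

This creates two problems. First, the ensemble must be replaced often enough to stay unpredictable, yet the exploration caused by one replacement must not trigger further replacements forever. Second, repeated exploration brings a great deal of click noise, from which a small real error must still be separated. NestRank has one component for each problem.

### 3.3 Scalable Exploration with Nested Ensembles

Time is divided into *phases*. During a phase the main ranker $\hat\theta$ is fixed, and a vector $h$ accumulates its gradient.

A *bank* is an $N\times p$ matrix $G$ drawn with independent standard Gaussian entries. Each row $g$ represents the perturbed ranker $\hat\theta+g$. Write $\|v\|_N=\|v\|/\sqrt N$. Then $\|Gx\|_N$ is the bank's disagreement with $\hat\theta$ on a pair with difference $x$. To *train* a vector $g$ on $x$ with step $\eta$ means
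$$g\leftarrow g-\eta\,(g^\top x)\,x ,$$
which is an SGD step towards the prediction of $\hat\theta$.

NestRank keeps three kinds of random objects.

- The *gate* is a bank $G_0$ that decides which pairs to explore.
- The *meters* are banks $G_1,\dots,G_L$. Each decides when to redraw the banks below it.
- The *auditors* are single Gaussian vectors that decide when a phase ends.

For confidence $\delta\in(0,1)$ and $1\le L\le T$, the parameters are
$$\begin{aligned}
&\ell=\lceil 8\ln(3TV/\delta)\rceil,\quad K=\kappa^2,\quad D=4d+8\ell,\quad \lambda=5K^3\sqrt{D\ell},\quad \Gamma=400\ell\lambda,\\
&\alpha_j=2^{-j}\Delta/(5K^2),\quad \eta_j=\alpha_j^4/\Gamma^2\quad(0\le j<\ell),\qquad \eta=\eta_0,\\
&\tau=\Delta/80,\quad n_0=\lceil D/(\eta\tau^2)\rceil,\quad E_0=\big(\tau/(4\ell n_0)\big)^2,\quad A=(\eta E_0)^{-1/L},\\
&E_i=A^iE_0,\quad \nu_i=E_{i-1}/(100\ell)\quad(1\le i\le L),\qquad N=\lceil2500\ell A\rceil,\\
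&n_1=\lceil 2D/(\eta\nu_1)\rceil+\ell+1,\quad n=(n_0+1)n_1^L,\quad \gamma=1/(Kn^2).
\end{aligned}$$
Note that $E_L=1/\eta$. The gate uses the function
$$f(v)=\min\big\{1,\ \exp\big(\ell(\|v\|_N/\tau-2)\big)\big\}.$$

**Algorithm 1: NestRank**

Set $\hat\theta=0$ and start a phase. To start a phase, set $h=0$, draw $G_0,\dots,G_L$, and draw auditors $g_{j,k}\sim\mathcal N(0,I)$ with counters $S_{j,k}=0$ for $0\le j,k<\ell$. In each round:

1. Test the document pairs in a fixed order. Flag a pair with difference $x$ with probability $f(G_0x)$, and stop at the first flag.
2. If no pair is flagged, show the list sorted by $\hat\theta$ and end the round.
3. Otherwise *explore*: show the flagged pair on top, followed by the other documents sorted by $\hat\theta$. Observe $y$, and set
$$r=\frac{y-\mu(\hat\theta^\top x)}{\mu'(\hat\theta^\top x)},\qquad h\leftarrow h+rx .$$
4. For each auditor, add $\eta_j\,r\,g_{j,k}^\top x$ to $S_{j,k}$. Then train $g_{j,k}$ on $x$ with step $\eta_j$.
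5. If some $|S_{j,k}|>\lambda\sqrt{\eta_j}$, raise an *alarm*: replace $\hat\theta$ by the projection of $\hat\theta+\gamma h$ onto the unit ball, start a new phase, and end the round.
6. For $i=L,L-1,\dots,1$, draw a Poisson variable with mean $\|G_ix\|_N^2/\nu_i$. Stop at the first positive draw and call its level $i^*$. If there is none, let $i^*=0$.
7. Redraw the banks $G_i$ with $i<i^*$. Train all rows of the other banks on $x$ with step $\eta$.

The algorithm stores $\mathsf N=(L+1)N+\ell^2+2$ vectors. A round takes $O(\mathsf NV(p+V))$ operations, since $G_0x_i^t$ is computed once per document.

## 4 Regret Analysis

The proofs of the lemmas are in the appendix. Fix a phase, let $u=\theta^*-\hat\theta$, and let $x_1,x_2,\dots$ be the differences explored in it. For the analysis only, train $u$ as if it were a row of a bank:
$$u_1=u,\qquad u_{s+1}=u_s-\eta(x_s^\top u_s)x_s .$$
Put $\beta_s=x_s^\top u_s/2$. Since $\|u\|\le2$ and $\|u_{s+1}\|^2\le\|u_s\|^2-4\eta\beta_s^2$,
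$$\|u_s\|\le2,\qquad \sum_s\beta_s^2\le1/\eta=E_L. \tag{1}$$
This is the budget mentioned in the introduction. It does not depend on how many pairs are explored.

The first lemma limits how much any one bank can disagree.

**Lemma 1 (Total disagreement).** Draw a bank with any number $N\ge1$ of rows. With probability at least $1-e^{-\ell}$, the following holds for every step $\eta'\le1/2$ and every sequence with $\|x_s\|\le1$ and $\sum_sx_sx_s^\top\preceq\Sigma$. If $G^{(s)}$ is the bank after training on $x_1,\dots,x_{s-1}$, then $\eta'\sum_s\|G^{(s)}x_s\|_N^2\le D$.

The second lemma describes what an adversary can learn about a bank along one direction.

**Lemma 2 (Hidden vector).** Let $N\ge3\ell$ and $z\sim\mathcal N(0,I_N)$. A player makes at most $M$ probes $(w_k,\beta_k)\in\mathbb R^N\times\mathbb R$. Each is chosen from the earlier answers and from randomness independent of $z$. Put $v_k=w_k+\beta_kz$.

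(a) Suppose the answers are Poisson with mean $\|v_k\|_N^2/\nu$, the player always keeps $\sum_k\beta_k^2\le E$, and $N\ge25E/\nu$. With probability at least $1-3M^2e^{-\ell}$, every run of consecutive zero answers has $\sum\beta_k^2<100\ell\nu$.

(b) Suppose the answers are Bernoulli with mean $f(v_k)$. Call a probe *light* if $\beta_k^2\le E_0$. Suppose the player continues only while it has received at most $n_0$ ones, all on light probes. With probability at least $1-2Me^{-\ell}$, every probe with $|\beta_k|\ge20\tau$ is answered by one.

Part (a) does not limit the number of positive answers. The adversary may learn everything about a bank except $z$. A meter with about $\ell A$ rows still divides a budget $E$ into pieces of size $E/A$. Applying this $L$ times to (1) leaves the gate with a budget small enough for part (b).

**Lemma 3 (The gate is reliable).** With probability at least $1-\delta/2$, in every phase:

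(i) at most $n$ rounds explore;

(ii) every pair $x$ that is tested and not flagged satisfies $|x^\top u_s|<\Delta/2$, where $u_s$ is the current iterate.

Lemma 3 concerns $u_s$, whereas the ranker's error is $u$. The auditors connect the two.

**Lemma 4 (Alarms are timely and useful).** With probability at least $1-\delta/2$, in every phase:

(i) as long as no alarm has been raised, the current iterate satisfies $\|u_s-u\|\le\Delta/4$;

(ii) if an alarm is raised, then $h^\top u\ge1$ at that moment.

It is essential that the auditors' thresholds do not grow with $n$. The norm of $h$ carries noise of order $\sqrt n$, so a test based on it would undo the gain from nesting.

**Theorem 5.** There is an absolute constant $C$ with the following property. In the setting of Section 3.1, let $\Delta\in(0,1]$, $1\le L\le T$ and $X=d\kappa\ell/\Delta$. NestRank stores
$$\mathsf N=O\big(\ell^2+L\ell X^{C/L}\big)$$
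vectors. With probability at least $1-\delta$, it explores in at most $X^{CL}$ rounds, and in every other round
$$\big|(\hat\theta-\theta^*)^\top(x_i^t-x_j^t)\big|<\Delta\quad\text{for all documents } i,j. \tag{2}$$
If the queries have gap $\Delta$ and $\delta=1/(2T)$, then $R_T\le V^2X^{CL}$.

*Proof.* Work on the events of Lemmas 3 and 4. In a round without exploration every pair $x$ is tested and not flagged. Hence $|x^\top u|\le|x^\top u_s|+\|u-u_s\|<\Delta$, which is (2).

At an alarm, $\|h\|\le\kappa n$ because $|r|\le\kappa$. Therefore
$$\|u-\gamma h\|^2\le\|u\|^2-2\gamma+\gamma^2Kn^2=\|u\|^2-\gamma .$$
Projection does not increase the distance to $\theta^*$, and initially $\|u\|\le1$. So there are at most $Kn^2$ alarms and at most $n(Kn^2+1)$ explorations.

Each of $D$, $1/\eta$, $n_0$, $1/E_0$ and $n_1$ is at most a fixed power of $X$ that does not depend on $L$. This gives the bounds on $\mathsf N$ and on the number of explorations.

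Under the gap assumption, (2) implies that the list is correctly sorted. Any other round costs at most $V^2/2$, and the failure event contributes at most $\delta TV^2/2$. ∎

**Corollary 6.** Suppose the queries have gap $\Delta$, treat $\kappa$ and $\Delta$ as constants, and let $Y=d\log(VT)$. Whenever the chosen $L$ is at most $T$, NestRank has the following guarantees.

| Levels $L$ | Stored vectors | Regret |
|---|---|---|
| $\lceil C/\varepsilon\rceil$, for fixed $\varepsilon\in(0,1]$ | $O\big(d^{\varepsilon}\log^2(VT)\big)$ | $V^2(2Y)^{O(1/\varepsilon)}$ |
| $\lceil\ln X\rceil$ | $O\big(\log(VT)\log(dVT)\big)$ | $V^2\exp\big(O(\log^2(2Y))\big)$ |

The proofs never use the fact that the tested vectors are differences. They therefore also apply to generalized linear contextual bandits with at most $V$ arms per round. There one tests the arms, pulls a flagged arm if there is one, and otherwise acts greedily. If every suboptimal arm scores at least $2\Delta$ below the best, then with probability $1-\delta$ suboptimal arms are pulled at most $X^{CL}$ times.

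## 5 Conclusion

For rankers that are linear in fixed features, polylogarithmic gap-dependent regret requires neither a covariance matrix nor the click history. A small hierarchy of randomly initialized, SGD-trained rankers suffices, even when the queries react to everything that the system has shown.

We do not know whether a polylogarithmic ensemble and regret polynomial in $d$ can be achieved together against adaptive queries. Our proof also relies on all perturbations evolving under the same linear map. Networks whose features change during training will need a different argument.

## Appendix

### A.1 Proof of Lemma 1

Let $g_s$ be a row before step $s$, put $g=g_1$ and $c_s=g_s^\top x_s$, and let $\bar g$ be any vector. Then
$$\begin{aligned}
\|g_{s+1}-\bar g\|^2&\le\|g_s-\bar g\|^2-2\eta'c_s(c_s-\bar g^\top x_s)+\eta'^2c_s^2\\
&\le\|g_s-\bar g\|^2-\tfrac12\eta'c_s^2+(\bar g^\top x_s)^2 .
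\end{aligned}$$
Sum over $s$ with $\bar g=(I+\Sigma)^{-1}g$, and put $H=\Sigma(I+\Sigma)^{-1}$. This gives
$$\eta'\sum_sc_s^2\le2\|g-\bar g\|^2+2\bar g^\top\Sigma\bar g=2g^\top Hg .$$
The right side does not depend on the sequence.

Since $0\preceq H\preceq I$, we have $\mathbb E\exp(g^\top Hg/4)=\det(I-H/2)^{-1/2}\le e^{d/2}$. By Jensen's inequality, the same bound holds when $g^\top Hg$ is averaged over the rows. By Markov's inequality, this average exceeds $2d+4\ell=D/2$ with probability at most $e^{-\ell}$. ∎

### A.2 Proof of Lemma 2

For every fixed $\hat z$,
$$\Pr(\|z\|_N>2)\le e^{-0.8N},\qquad \Pr\big(\|z-\hat z\|_N\le\tfrac1{10}\big)\le(e/100)^{N/2}\le e^{-1.8N}. \tag{3}$$
The first is the Chernoff bound for a chi-squared variable. The second multiplies the volume of the ball by the maximal density.

In both parts we compare the law $P_z$ of the transcript given $z$ with a law $Q$ that does not depend on $z$.

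**(a)** Under $Q$, let answer $k$ be Poisson with mean $\bar q_k=(\|w_k\|_N^2+\beta_k^2)/\nu$. The true mean is $q_k=\|v_k\|_N^2/\nu$, which vanishes whenever $\bar q_k$ does. If $\|z\|_N\le2$, then
$$\nu|q_k-\bar q_k|\le|\beta_k|\big(4\|w_k\|_N+3|\beta_k|\big)\le5|\beta_k|\sqrt{\nu\bar q_k}.$$
The likelihood ratio of one answer has conditional second moment $\exp((q_k-\bar q_k)^2/\bar q_k)\le\exp(25\beta_k^2/\nu)$ under $Q$. Thus the squared likelihood ratio of the transcript, multiplied by $\exp(-25\sum\beta_k^2/\nu)$, is a $Q$-supermartingale. It follows that
$$\mathbb E_Q(dP_z/dQ)^2\le e^{25E/\nu}\le e^N .$$

Fix an interval $I$ of probe indices. Let $\hat z_I=-\sum_I\beta_kw_k/\sum_I\beta_k^2$, or $0$ if the denominator vanishes. Under $Q$ this vector is independent of $z$. By the Cauchy–Schwarz inequality and (3),
$$\Pr\big(\|z\|_N\le2,\ \|z-\hat z_I\|_N\le\tfrac1{10}\big)\le(e^Ne^{-1.8N})^{1/2}\le e^{-\ell}.$$
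Completing the square gives $\nu\sum_Iq_k\ge\|z-\hat z_I\|_N^2\sum_I\beta_k^2$. So if $\|z-\hat z_I\|_N>1/10$ and $\sum_I\beta_k^2\ge100\ell\nu$, then $\sum_Iq_k\ge\ell$.

The product $\prod_{k\in I}e^{q_k}\mathbf 1\{\text{answer }k\text{ is }0\}$ has mean one. Hence the probability that $\sum_Iq_k\ge\ell$ and all answers in $I$ are zero is at most $e^{-\ell}$. A union bound over at most $M^2$ intervals and the event $\|z\|_N>2$ proves (a).

**(b)** Put $a=1/(2n_0)$. Under $Q$, answer a light probe by one with probability $e^{-a}f(w_k)$, and answer every other probe by zero.

The function $\ln f$ is $(\ell/\tau)$-Lipschitz in $\|\cdot\|_N$. For a light probe and $\|z\|_N\le2$ we therefore have
$$e^{-a}f(w_k)\le f(v_k)\le e^{a}f(w_k).$$
So every zero has likelihood ratio at most $1$, and every one on a light probe has ratio at most $e^{2a}$. Any transcript after which the player continues has ratio at most $e^{2an_0}=e$.

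If probe $k$ has $|\beta_k|\ge20\tau$ and is answered by zero, then $\|v_k\|_N<2\tau$. This gives $\|z+w_k/\beta_k\|_N<1/10$. The probe is determined by the earlier transcript and the player's own randomness. By (3), this event together with $\|z\|_N\le2$ has probability at most $e\cdot e^{-1.8N}\le e^{-\ell}$. Sum over $k$ and add $\Pr(\|z\|_N>2)$. ∎

### A.3 Proof of Lemma 3

The *life* of a bank runs from its draw until it is redrawn or the horizon ends. A bank is trained on every pair explored during its life, except a pair that ends the life. A meter is consulted in step 6 on exactly the pairs on which it is trained.

**Reduction to Lemma 2.** Condition on the past when a bank is drawn, and let $u_{s_0}$ be the current iterate. Since $\|u_{s_0}\|\le2$, we can generate the bank as
$$G=G'+\tfrac12zu_{s_0}^\top .$$
Here $z\sim\mathcal N(0,I_N)$, and $G'$ is independent of $z$ with rows drawn from $\mathcal N(0,I-u_{s_0}u_{s_0}^\top/4)$.

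During the life, the rows of $G$ and the vector $u_{s_0}$ are multiplied by the same product $P$ of matrices $I-\eta x_sx_s^\top$. The bank's current response to a pair $x$ is therefore
$$G'P^\top x+\tfrac12(x^\top u_s)\,z .$$
This is a probe with $w=G'P^\top x$ and $\beta=x^\top u_s/2$.

The bank affects the rest of the system only through its flags or Poisson draws. So the environment and the rest of the algorithm, given $G'$ and $\theta^*$, form a player as in Lemma 2.

For meter $i$, stop this player just before $\sum\beta^2$ would exceed $E_i$. Part (a) applies with $M=T$, because $25E_i/\nu_i=2500\ell A\le N$. For the gate, stop the player as part (b) requires, and take $M=TV^2$.

**The good event.** Assume all of the following.

1. The conclusions of Lemmas 1 and 2 hold for every life.
2. No pair with $\|G_0x\|_N\le\tau$ is flagged. Each test violates this with probability at most $e^{-\ell}$.
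3. In every life of a meter, the Poisson draws $Z_k$ and their means $q_k$ satisfy $\sum Z_k\le2\sum q_k+\ell$. Since $\exp\sum(Z_k-(e-1)q_k)$ is a martingale, each life violates this with probability at most $e^{-\ell}$.

At most $T$ banks are used at each level, and $L\le T$. The total failure probability is at most $9T^4V^2e^{-\ell}\le\delta/2$.

**No player is stopped early.** We claim that the training pairs in each life at level $i$ satisfy $\sum\beta_s^2\le E_i$. For $i=L$ this is (1).

Suppose the claim holds at level $i\ge1$. Then that level's players are not stopped. The training pairs of a life at level $i-1$ form a run of zero answers within one life of meter $i$. By Lemma 2(a), they satisfy $\sum\beta_s^2<100\ell\nu_i=E_{i-1}$. This proves the claim.

At level $0$, the claim says that every flagged pair that does not end the gate's life is light. Each such pair has $\|G_0x\|_N>\tau$, so Lemma 1 allows at most $D/(\eta\tau^2)\le n_0$ of them. The gate's player is therefore not stopped before the life ends. By Lemma 2(b), every tested and unflagged pair has $|x^\top u_s|<40\tau=\Delta/2$. This is (ii).

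**Counting.** By Lemma 1, each life of meter $i$ has $\sum q_k\le D/(\eta\nu_i)\le D/(\eta\nu_1)$. It thus has at most $n_1-1$ positive draws and contains at most $n_1$ lives of level $i-1$. A phase contains one life of level $L$, and a life of the gate contains at most $n_0+1$ explorations. This gives (i). ∎

### A.4 Proof of Lemma 4

Condition on the past at the start of a phase, and put $a_s=x_s^\top u$. By the mean value theorem, the residual of step 3 is
$$r_s=\rho_sa_s+\xi_s,\qquad 1/K\le\rho_s\le K,\qquad|\rho_s-1|\le K|a_s|. \tag{4}$$
The noise $\xi_s$ has conditional mean zero and lies in an interval of length at most $\kappa$.

For each $j$, let $P_s^j$ be the product of the first $s-1$ training matrices with step $\eta_j$. Put $u_s^j=P_s^ju$ and $b_s^j=x_s^\top u_s^j$, so that $u_s^0=u_s$. As in (1), $\eta_j\sum_s(b_s^j)^2\le4\le D$.

After $m$ explorations, an auditor with initial value $g$ and step $\eta_j$ has counter $g^\top W_m^j$, where
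$$W_m^j=\eta_j\sum_{s\le m}r_s(P_s^j)^\top x_s .$$

**The good event.** Fix $\omega>0$ and a predictable sequence $c_s$. Hoeffding's lemma and Ville's inequality show that, with probability at least $1-2e^{-\ell}$, for all $m$,
$$\Big|\sum_{s\le m}\xi_sc_s\Big|\le\omega\sum_{s\le m}c_s^2+K\ell/\omega .$$
Apply this with $\omega=\sqrt{K\ell\eta_j/D}$ to $c_s=b_s^j$, and to $c_s=x_s^\top P_s^jg$ for each auditor. Assume also that Lemma 1 holds for each auditor. All these sequences then satisfy
$$\eta_j\sum c_s^2\le D,\qquad\eta_j\Big|\sum\xi_sc_s\Big|\le2\sqrt{K\ell D\eta_j}\le\lambda\sqrt{\eta_j}. \tag{5}$$
Applying it to $c_s=a_s$ with $\omega=1/(2K)$ gives
$$\Big|\sum\xi_sa_s\Big|\le\frac1{2K}\sum a_s^2+2K^2\ell. \tag{6}$$

Next consider the run in which this phase's alarms are ignored. It agrees with the real run until the first alarm, and it is independent of the auditors. For a fixed $W\ne0$, we have $\Pr(|g^\top W|\le\|W\|/3)<1/e$. There are $\ell$ auditors for each $j$. So, except with probability $\ell Te^{-\ell}$,
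$$\text{no alarm in the first }m\text{ explorations}\ \Longrightarrow\ \|W_m^j\|\le3\lambda\sqrt{\eta_j}\ \text{ for all }j. \tag{7}$$

Over at most $T$ phases, (5)–(7) fail with probability at most $8\ell^2T^2e^{-\ell}\le\delta/2$. Assume that they hold.

**Proof of (ii).** Let $F=\sum a_s^2$. By (4), (5) and the Cauchy–Schwarz inequality,
$$|S_{j,k}|\le\sqrt{\eta_jD}\,\big(K\sqrt F+2\sqrt{K\ell}\big).$$
This is below $\lambda\sqrt{\eta_j}$ when $F<6K^3\ell$. So $F\ge6K^3\ell$ at an alarm, and (6) gives
$$h^\top u=\sum r_sa_s\ge\frac F{2K}-2K^2\ell\ge1 .$$

**Proof of (i).** We prove by induction that, until an alarm,
$$\|u-u_s^j\|\le\alpha_j/4\qquad\text{for all }j. \tag{8}$$
The case $j=0$ implies (i). The smaller steps are needed to control the curvature of the link.

Statement (8) is trivial for $s=1$. Suppose it holds for all $s\le m$, and that the first $m$ explorations raise no alarm. All sums below are over $s\le m$. Define
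$$\Psi=\sum a_s^4\,\mathbf 1\{|a_s|\le\alpha_0\},\qquad B_j=\sum(b_s^j)^2 .$$

*Step 1: an inequality for each step size.* Fix $j$ and write $b_s=b_s^j$. We have $u^\top W_m^j=\eta_j\sum r_sb_s$ and $\|u\|\le2$. So (5) and (7) give
$$\eta_j\sum\rho_sa_sb_s\le7\lambda\sqrt{\eta_j}. \tag{9}$$
Expanding the recursion $u-u_{s+1}^j=u-u_s^j+\eta_jb_sx_s$ gives
$$\tfrac12\|u-u_{m+1}^j\|^2\le\eta_j\sum(a_s-b_s)b_s+\tfrac12\eta_j^2B_j. \tag{10}$$

Drop the index $s$ and note that $\rho ab-(a-b)b=b^2+(\rho-1)ab$. We claim that
$$b^2+(\rho-1)ab\ \ge\ \frac{b^2}{2K}-\frac{K^2}2a^4\,\mathbf 1\{|a|\le\alpha_0\}. \tag{11}$$
If $|a|\le\alpha_0$, this follows from $|(\rho-1)ab|\le Ka^2|b|\le(b^2+K^2a^4)/2$. If $|a|>\alpha_0$, then (8) gives $|a-b|\le\alpha_0/4$, and so $|a|\le4|b|/3$. The left side of (11) then equals
$$\rho b^2+(\rho-1)(a-b)b\ \ge\ \Big(\frac1K-\frac{K\alpha_0}3\Big)b^2\ \ge\ \frac{b^2}{2K}.$$

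Combining (9)–(11) and using $\eta_j\le1/(2K)$,
$$\tfrac12\|u-u_{m+1}^j\|^2+\frac{\eta_jB_j}{4K}\le7\lambda\sqrt{\eta_j}+\tfrac12\eta_jK^2\Psi. \tag{12}$$

*Step 2: bounding $\Psi$.* Since $\sqrt{\eta_j}=\alpha_j^2/\Gamma$, inequality (12) gives
$$B_j\le28K\lambda\Gamma/\alpha_j^2+2K^3\Psi .$$
If $\alpha_j/2<|a_s|\le\alpha_j$, then (8) gives $|b_s^j|\ge|a_s|/2$, and hence $a_s^4\le4\alpha_j^2(b_s^j)^2$. The terms with $|a_s|\le2^{-\ell}\alpha_0$ contribute at most $T\cdot16^{-\ell}\le1$. Therefore
$$\Psi\le1+\sum_j4\alpha_j^2B_j\le1+112\ell K\lambda\Gamma+\tfrac{32}3K^3\alpha_0^2\,\Psi .$$
The last coefficient is below $1/2$ because $\alpha_0\le1/(5K^2)$. Thus $\Psi\le226\ell K\lambda\Gamma$.

*Step 3: closing the induction.* Substitute this bound into (12), and use $\alpha_j^2K^3\le1/25$ and $\Gamma=400\ell\lambda$:
$$\|u-u_{m+1}^j\|^2\le\frac{\alpha_j^2\lambda}{\Gamma}\big(14+226\,\ell\,\alpha_j^2K^3\big)\le\frac{24\ell\lambda}{\Gamma}\,\alpha_j^2\le\frac{\alpha_j^2}{16}.$$
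This is (8) for $s=m+1$. ∎
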